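# The Price of Learning Control Variates in Stochastic Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A control variate helps a bandit algorithm through its relation to the reward. That relation must be inferred from the few plays that a sub-optimal arm receives, and we determine what this costs. For normally distributed arms, we find the exact leading term of the optimal regret for any number of control variates, any covariance among them, and any bounded, closed set of candidate coefficients. The evidence lost by not knowing the coefficients equals a minimax regression risk integrated over noise levels. In particular, a useful control variate can be hidden among more irrelevant ones than there are rounds, at no first-order cost. For general distributions this equivalence with regression fails. If learning a predictor and subtracting it guarantees regret $S$ in $T$ rounds, then for finitely valued rewards the optimal regret lies between $\sqrt{S\log T}$ and $S$, up to a factor logarithmic in the inverse gap. Both ends are attained. Thus a policy can profit from control variates that it cannot learn, but its advantage is at most quadratic.

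## 1 Introduction

In a stochastic Multi-Armed Bandit (MAB) problem, a learner keeps playing an inferior arm until it has enough evidence to discard it. Side observations reduce regret when they make this evidence accumulate faster. Verma and Hanawal (2021) proposed using Control Variates (CVs), which are observable quantities that have known means and are correlated with the reward. For normal arms, the regret bound of their algorithm UCB-CV carries the factor $1-\rho^2$, where $\rho$ is the multiple correlation between the reward and its $q$ CVs.

That factor describes a learner who knows how the reward depends on the CVs. In applications, a server or a wireless channel offers many measurements, and it is not known which of them matter. Meanwhile, an inferior arm is played only about $\log T$ times. Verma and Hanawal point out that the effect of $q$ on regret is unclear. For non-normal arms they propose jackknifing and splitting, without a finite-time guarantee.

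Both issues lead to one question: *how much must a policy learn about its control variates in order to benefit from them?* The usual asymptotic theory cannot answer it. That theory fixes the instance and lets $T$ grow, so a fixed learning cost disappears from the leading term. We instead consider a family of instances that may be arbitrarily rich relative to $T$, and require the policy to remain reliable outside the family. Our contributions are as follows:

- For normal arms, Theorem 1 gives the optimal regret with its exact constant, in terms of the minimax risk of regressing the reward on the CVs. We develop an algorithm, UCB-MR, that attains it.
- Corollary 1 evaluates the formula when one of $T^c$ CVs is useful. There are two phase transitions in $c$. Below the first, selecting the CV is free. Above the second, the CVs are worthless.
- For finitely valued rewards with arbitrary dependence on the side observation, Theorem 2 gives finite-time upper and lower bounds in terms of the learning curve. The lower bound applies to every reliable policy, whether or not it fits a predictor.
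- Theorem 3 shows that both bounds are attained. In one family with gap $\Delta$, the CVs cut regret from order $\log T/\Delta$ to order $\log T/\sqrt\Delta$, although the policy learns almost nothing about predicting the reward.

### 1.1 Related Work

**Bandits with control variates:** UCB-CV has been extended to parameterized rewards (Verma et al., 2023) and to intermittently available CVs (Verma et al., 2026). Ji et al. (2025) prove matching upper and lower bounds for a fixed normal instance with one auxiliary variable whose mean is estimated offline. For fixed instances in general models, the lower bound is due to Lai and Robbins (1985) and Burnetas and Katehakis (1996), and Ramdas (2026) characterizes when it is attainable. These fixed-instance constants contain no cost for learning the CVs.

**Estimation with control variates:** Lavenberg et al. (1982) computed the loss from fitting coefficients by least squares, and Nelson (1990) studied splitting. Marden and Perlman (1980) analyzed invariant tests for means with covariates. Brown (1990) showed that the least-squares intercept can be inadmissible when covariate means are known. Semi-supervised and prediction-powered estimators also subtract a predictor (Zhang et al., 2019; Angelopoulos et al., 2023). The closest converse we know is by Klaassen (1987), who relates asymptotically linear estimation to consistent estimation of the influence function. That testing can be easier than learning is familiar from property testing (Goldreich et al., 1998).

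**Techniques:** The normal analysis uses the relation between information and mean squared error (Guo et al., 2005; Verdú, 2010). It also averages a likelihood over a symmetry group, an idea going back to Lehmann and Stein (1949). The resulting statistic is an e-value chosen for worst-case growth, as in Grünwald et al. (2024). The general lower bound adapts the device of conditioning on extra samples to reduce correlations (Montanari, 2008; Raghavendra and Tan, 2012). Our examples draw on antithetic variates (Hammersley and Morton, 1956) and on secret sharing with pairwise checks (Shamir, 1979; Ben-Or et al., 1988).

## 2 Variance Reduction with Fitted Control Variates

Let $X$ have unknown mean $\mu$, and let $W$ be observed along with it. If $\mathbb E g(W)$ is known, then
$$X-g(W)+\mathbb E g(W)$$
has mean $\mu$ and variance at most $\mathbb E(X-g(W))^2$. So every good predictor gives a good CV.

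In the normal model, the best predictor is linear and multiplies the variance by $1-\rho^2$. Fitting it by least squares from $n>q+2$ samples costs a further factor $(n-2)/(n-q-2)$ (Lavenberg et al., 1982). This is the cost of one method. We look for the cost that no method can avoid.

## 3 Problem Setting

There are $K\ge2$ arms, with $K$ fixed. The horizon $T$ is known, and $L=\log T$. Each arm $i$ supplies independent and identically distributed (IID) pairs $(X,W)$, independently of the other arms. After choosing an arm, the learner sees its next pair and earns $X$.

Let $\mu_i$ be the mean reward of arm $i$, $\mu^\star=\max_i\mu_i$, and $\Delta_i=\mu^\star-\mu_i$. If arm $i$ is played $N_i(T)$ times, the regret is
$$\mathfrak R_T=\sum_i\Delta_i\,\mathbb E N_i(T).$$

All our algorithms are *index policies*. An upper confidence bound $U_{i,n}$ is computed from the first $n$ samples of arm $i$, and equals $+\infty$ until it is defined. The index of an arm is the smallest bound computed for it so far. The policy plays an arm with the largest index. The following observation is standard.

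**Lemma 1.** *Suppose an optimal arm $i^\star$ satisfies $\mathbb P\{U_{i^\star,n}<\mu^\star\text{ for some }n\le T\}\le C/T$. Let $\tau_i=\min\{n:U_{i,n}<\mu^\star\}$. Then $\mathbb EN_i(T)\le\mathbb E\tau_i+C$.*

*Proof.* Outside the exceptional event, arm $i$ is not played after its $\tau_i$-th sample. On that event it is played at most $T$ times. ∎

## 4 Normally Distributed Rewards and Control Variates

Subtract the known means from the CVs. A normal arm then has the form
$$X=\mu+\beta^\top W+\sqrt v\,\xi,\qquad W\sim\mathcal N(0,\Sigma),$$
where $W\in\mathbb R^q$ and $\xi$ is an independent standard normal variable. The residual variance is $v=(1-\rho^2)\operatorname{Var}(X)$.

A *family* consists of a positive definite $\Sigma$ and a nonempty compact set $B\subset\{\beta:\beta^\top\Sigma\beta\le r^2\}$. The number $r$ is fixed, whereas $q$, $\Sigma$ and $B$ may depend on $T$ in any way. For example, $B$ may be a ball, a set of sparse vectors, or a list of candidate models.

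We associate a regression problem with the family. Let $\mathbf W$ be the $n\times q$ matrix of CV samples, and put $Y_s=\mathbf W\beta+\sqrt s\,\boldsymbol\xi$ with $\boldsymbol\xi$ standard normal in $\mathbb R^n$. A regression rule $f=(f_s)$ estimates $\mathbf W\beta$ at each noise level $s$. For a gap $\delta>0$, define
$$\operatorname{risk}(f,\beta)=\frac12\int_v^{v+\delta^2}\frac{\mathbb E\|f_s(\mathbf W,Y_s)-\mathbf W\beta\|^2}{s^2}\,ds,\qquad M_n(v,\delta)=\inf_f\sup_{\beta\in B}\operatorname{risk}(f,\beta).$$
Also define
$$\kappa_0=\tfrac12\log\Big(1+\frac{\delta^2}{v+r^2}\Big),\qquad \kappa_1=\tfrac12\log\Big(1+\frac{\delta^2}{v}\Big),\qquad I_n(v,\delta)=n\kappa_1-M_n(v,\delta).\tag{1}$$
Here $\kappa_0$ is the worst-case evidence per sample without CVs, and $\kappa_1$ is the evidence per sample when $\beta$ is known. We will show that $I_n$ is the evidence actually available from $n$ samples.

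For a prior $\Pi$ on $B$, let $f^\Pi$ denote the posterior mean of $\mathbf W\beta$.

**Lemma 2.**

1. *For each $(n,v,\delta)$ there is a least favorable prior $\Pi$. It satisfies $\operatorname{risk}(f^\Pi,\beta)\le M_n(v,\delta)$ for all $\beta\in B$, with equality $\Pi$-almost surely.*
2. *We have $I_0=0$, $I_{n+1}\ge I_n+\kappa_0$, and $I_n\le n\kappa_1$.*
3. *The function $I_n(v,\delta)/n$ is nondecreasing in $\delta$. It is Lipschitz on compact subsets of $(0,\infty)^2$, uniformly in $n$ and in the family.*

We now turn this prior into a test. Let $\varphi_s$ be the density of $\sqrt s\,\boldsymbol\xi$, and write
$$p_s(y)=\int\varphi_s(y-\mathbf Wb)\,\Pi(db).$$
Let $\mathbf X$ be the vector of $n$ rewards and $\mathbf 1$ the all-ones vector. For a candidate mean $m$ and trial values $(w,\delta)$, take the least favorable prior for $(n,w,\delta)$ and set
$$E_{n,w,\delta}(m)=\frac{\mathbb E_\chi\,p_w\big(\mathbf X-m\mathbf 1+\delta\chi\mathbf 1/\sqrt n\big)}{p_{w+\delta^2}(\mathbf X-m\mathbf 1)}.\tag{2}$$
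The expectation is over $\chi$, the length of an independent standard normal vector in $\mathbb R^n$. The idea is that, after a random rotation of the sample, an error of $\delta$ in the mean looks like extra noise of variance $\delta^2$. The ratio (2) compares these two explanations of the data.

We also use a Student-type bound that ignores the CVs, similar to that of Cowan et al. (2018). With sample mean $\bar X_n$ and $\hat\sigma_n^2=n^{-1}\sum_j(X_j-\bar X_n)^2$, put
$$U^0_n=\bar X_n+\hat\sigma_n\sqrt{(Tn^2)^{2/(n-1)}-1},\qquad n\ge2.$$

**Lemma 3.** *For every normal arm with mean reward $\mu$, whether or not it belongs to the family,*
$$\mathbb E\,E_{n,w,\delta}(\mu)=1\qquad\text{and}\qquad\mathbb P\{U_n^0<\mu\}\le\frac1{Tn^2}.$$

Lemmas 2 and 3 are proved in Appendix A.

### 4.1 Algorithm: UCB-MR

Let $k=\lceil\log_2L\rceil$. Let $\mathcal G$ consist of all pairs of positive multiples of $2^{-k}$ that are at most $2^k$, so $|\mathcal G|\le16L^4$. Define
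$$U_n=\sup\Big\{m\le U_n^0:\ \max_{(w,\delta)\in\mathcal G}E_{n,w,\delta}(m)\le Tn^2|\mathcal G|\Big\},\tag{3}$$
with $\sup\emptyset=-\infty$.

> **UCB-MR (UCB with Minimax Regression)**
>
> **Input:** $T$ and a family $(\Sigma_i,B_i)$ for each arm.
>
> 1. Set every index to $+\infty$.
> 2. In each round, play an arm with the largest index.
> 3. If that arm now has $n\ge2$ samples, replace its index by the smaller of its current value and (3).

The algorithm is not given the gaps or the residual variances. By Lemma 3, its bounds remain valid when the supplied families are wrong.

### 4.2 Analysis of UCB-MR

A sequence of policies, one for each $T$, is *consistent* if the following holds for every mean vector and every $\sigma^2$. Its regret is at most $T^{o(1)}$, uniformly over normal instances with those means and with reward variances at most $\sigma^2$. The index policy based on $U^0_n$ alone is consistent, however large $q$ is.

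**Theorem 1.** *Fix $r$, means $\mu_1,\dots,\mu_K$ that are not all equal, and residual variances $v_i>0$. For each $T$, let $q$ and the families $(\Sigma_i,B_i)$ be arbitrary. Let $\mathcal F_T$ be the resulting set of instances, indexed by $\beta_i\in B_i$. For each sub-optimal arm, use its own family to define*
$$n_i^\star=\min\{n:\ I_n(v_i,\Delta_i)\ge\log T\}.$$
*Then UCB-MR is consistent and*
$$\sup_{\mathcal F_T}\mathfrak R_T\le(1+o(1))\sum_{i:\Delta_i>0}\Delta_in_i^\star.$$
*Every consistent sequence of policies satisfies*
$$\sup_{\mathcal F_T}\mathfrak R_T\ge(1-o(1))\sum_{i:\Delta_i>0}\Delta_in_i^\star.$$

The proof is in Appendix B.

**Remark 1.** Lemma 2 gives $L/\kappa_1\le n^\star\le L/\kappa_0+1$. The lower value is attained to first order exactly when $M_n=o(L)$ for some $n=(1+o(1))L/\kappa_1$. Thus accurate regression is both necessary and sufficient for the full benefit of the CVs. Least squares gives $M_n\le q\kappa_1$, so $q=o(L)$ suffices. For $q=1$ the resulting constant is that of Ji et al. (2025).

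**Remark 2.** The correct family need not be specified in advance. Given a list of $T^{o(1)}$ families, include all of them in the maximum in (3) and multiply the threshold by the length of the list. The proof is unchanged, so one policy is optimal for every listed family. By Lemma 5(1) below, the upper bound also holds when $\beta$ is within $\Sigma$-distance $o(1)$ of a listed set. An unknown scale of the coefficients can therefore be placed on a grid.

### 4.3 Selecting among Many Control Variates

Let $\Sigma$ be the identity and $B=\{re_1,\dots,re_q\}$ with $r>0$. Exactly one CV is useful, and the reward variance is $\sigma^2=v+r^2$. The uniform prior is least favorable, so $p_s$ is an average of $q$ normal densities.

**Corollary 1.** *Suppose $\log q/\log T\to c\in[0,\infty)$. For an arm with gap $\Delta$, take $\delta=\Delta$ in (1) and let $\kappa_2=\frac12\log\frac{\sigma^2+\Delta^2}{v}$. Then*
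$$\frac{n^\star}{\log T}\longrightarrow
\begin{cases}
1/\kappa_1,& c\le\kappa_2/\kappa_1-1,\\
(1+c)/\kappa_2,&\kappa_2/\kappa_1-1\le c\le\kappa_2/\kappa_0-1,\\
1/\kappa_0,& c\ge\kappa_2/\kappa_0-1.
\end{cases}$$

For example, take $\sigma^2=1$, $\rho^2=3/4$ and $\Delta=1/2$. The arm needs about $8.96\log T$ plays without CVs, and about $2.89\log T$ plays if the useful CV is known. UCB-MR attains the smaller constant even with $q=T^{1.3}$ candidates. At that size, the initial $q+2$ plays required by UCB-CV would exceed the horizon.

## 5 General Distributions

We now drop normality and linearity. Rewards take values in a finite set $\mathcal X\subset[0,1]$ containing $0$ and $1$, as with packet successes or ratings. The side observation $W$ lies in a standard Borel space and has a known law $\nu$, so every bounded function of $W$ is a CV. An arm may have any joint law with this marginal.

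A policy is *safe* if $\mathfrak R_T\le T^{3/4}$ on every such instance. Throughout, $T$ exceeds a constant depending only on $K$. Our policies always include the Hoeffding bound $\bar X_n+\sqrt{L/n}$ among their confidence bounds. Lemma 1 then gives $\mathfrak R_T=O(\sqrt{KTL})$, so they are safe.

Let $\mathcal P$ be any nonempty family of arm laws with a common mean $\mu\le3/4$, and let $T^{-1/8}\le\Delta\le1/16$. Define
$$R^\star=\inf_{\text{safe policies}}\ \sup\ \Delta\,\mathbb EN_1(T).$$
The supremum is over instances in which arm 1 has a law in $\mathcal P$ and the best other arm has mean $\mu+\Delta$. A lower bound on $R^\star$ also applies to policies that use only the means of some CVs.

### 5.1 Splitting

For a predictor $g$ with values in $[0,1]$, write $\operatorname{err}_P(g)=\mathbb E_P(X-g(W))^2$. The *learning curve* $\lambda(N)$ is the infimum of those $\lambda$ for which some rule, given $N$ samples, returns $\hat g$ with
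$$\mathbb P_P\{\operatorname{err}_P(\hat g)\le\lambda\}\ge\tfrac12\qquad\text{for every }P\in\mathcal P.$$
Splitting trains a predictor on $N$ samples and uses it as a CV on fresh samples. Optimizing over $N$ gives the regret guarantee
$$S=L+\min_{N\ge0}\Big\{\Delta N+\frac{\lambda(N)L}{\Delta}\Big\}.\tag{4}$$
Since $\lambda(0)\le1/4$, we have $L\le S\le L+L/(4\Delta)$. The two extremes correspond to a known perfect predictor and to useless CVs.

### 5.2 A Lower Bound for All Policies

To prove a lower bound, we must raise the mean of an arm without changing the law of $W$, in a way that is hard to detect. The next lemma does this for an arbitrary family.

**Lemma 4.** *Let $\Pi$ be a finitely supported prior on $\mathcal P$, and put*
$$\bar P=\int P\,d\Pi,\qquad h(x,w)=x-\mathbb E_{\bar P}[X\mid W=w],\qquad V=\mathbb E_{\bar P}h^2.$$
*For $0<\varepsilon\le1/4$, the law $Q_P=(1-\varepsilon)P+\varepsilon(1+h)\bar P$ has marginal $\nu$ and mean reward $\mu+\varepsilon V$. Moreover,*
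$$\mathrm{KL}\Big(\int P^{\otimes n}d\Pi\ \Big\|\int Q_P^{\otimes n}d\Pi\Big)\le2n\varepsilon^2V+2n\varepsilon J.$$
*Here $J=I(Z_1;Z_2,\dots,Z_n)$ is the mutual information when $P\sim\Pi$ and the $Z_j$ are IID from $P$.*

The first term is the evidence obtained by predicting rewards. The second bounds the evidence obtained by checking samples against one another. Controlling both gives our result for general distributions.

**Theorem 2.** *There are constants $c,C>0$, depending only on $\mathcal X$, such that for every $\nu$, $\mathcal P$ and $\Delta$ as above,*
$$\frac{c\sqrt{S\log T}}{\ell}\ \le\ R^\star\ \le\ CS,\qquad\text{where }\ \ell=\log\frac{4eL}{\Delta S}\in\Big[1,\log\frac{4e}\Delta\Big].$$
*The upper bound is attained by a splitting policy that does not know $\Delta$.*

The upper bound follows from standard concentration, and the substance of the theorem is the lower bound. Both are proved in Appendix C.

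### 5.3 Using Control Variates without Learning Them

The gap between the two bounds cannot be closed.

**Theorem 3.** *There is an absolute constant $C_0$ such that, for every integer $k\in[C_0L/\Delta,\,C_0L/\Delta^2]$, there are choices of $(\nu,\mathcal P)$ with $\mu=1/2$ and the following properties. All implicit constants are absolute.*

1. *With binary rewards, $R^\star\asymp S\asymp\Delta k$.*
2. *With binary rewards, $S\gtrsim\Delta k$ and $R^\star\lesssim\sqrt{\Delta kL}\lesssim\sqrt{SL}$. In particular, for $k\asymp L/\Delta^2$ we have $S\asymp L/\Delta$ and $R^\star\asymp L/\sqrt\Delta$.*
3. *With a reward alphabet that depends on $T$ and $\Delta$, $S\asymp L/\Delta$ and $R^\star\lesssim L$.*

The proof is in Appendix D. Part 3 shows that the dependence on $\mathcal X$ in Theorem 2 is necessary.

**Remark 3.** The family in Part 2 is linear with $\rho=1$: $W$ is uniform on $\{\pm e_1,\dots,\pm e_k\}$ and $X=\frac12+\beta^\top W$ with $\beta\in\{\pm\frac12\}^k$. For $k\asymp L/\Delta^2$, the policy sees only an $O(\sqrt\Delta)$ fraction of the coefficients, so it cannot predict most rewards. It discards the arm by waiting for opposite values of $W$ and checking that their rewards sum to one.

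## 6 Conclusion

For normal arms, the price of not knowing the control variates is exactly a regression risk. For general distributions on a fixed reward alphabet, a policy can do better than regression, but its regret cannot fall much below the geometric mean of the splitting guarantee and $\log T$.

Our results assume a known horizon and exact CV means. Theorem 1 holds the gaps fixed, and each family in it has a single CV covariance. Outside symmetric examples, the least favorable prior may be expensive to compute. Efficient versions of UCB-MR, and the corresponding formula when CV means are estimated, remain open.

## References

- A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, and T. Zrnic. Prediction-powered inference. *Science*, 2023.
- M. Ben-Or, S. Goldwasser, and A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. *STOC*, 1988.
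- L. Brown. An ancillarity paradox which appears in multiple linear regression. *Ann. Statist.*, 1990.
- A. Burnetas and M. Katehakis. Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.*, 1996.
- T. Cover and J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
- W. Cowan, J. Honda, and M. Katehakis. Normal bandits of unknown means and variances. *JMLR*, 2018.
- D. Dubhashi and D. Ranjan. Balls and bins: A study in negative dependence. *Random Struct. Algorithms*, 1998.
- O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *J. ACM*, 1998.
- P. Grünwald, R. de Heide, and W. Koolen. Safe testing. *JRSS B*, 2024.
- D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- J. Hammersley and K. Morton. A new Monte Carlo technique: Antithetic variates. *Proc. Cambridge Philos. Soc.*, 1956.
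- W. Ji, Y. Pan, R. Zhu, and L. Lei. Multi-armed bandits with machine learning-generated surrogate rewards. arXiv:2506.16658, 2025 (revised 2026).
- C. Klaassen. Consistent estimation of the influence function of locally asymptotically linear estimators. *Ann. Statist.*, 1987.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- S. Lavenberg, T. Moeller, and P. Welch. Statistical results on control variables with application to queueing network simulation. *Oper. Res.*, 1982.
- E. Lehmann and C. Stein. On the theory of some non-parametric hypotheses. *Ann. Math. Statist.*, 1949.
- J. Marden and M. Perlman. Invariant tests for means with covariates. *Ann. Statist.*, 1980.
- A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.
- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
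- B. Nelson. Control variate remedies. *Oper. Res.*, 1990.
- P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- A. Ramdas. Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875, 2026.
- A. Shamir. How to share a secret. *Commun. ACM*, 1979.
- H. Strasser. *Mathematical Theory of Statistics*. De Gruyter, 1985.
- S. Verdú. Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory*, 2010.
- A. Verma and M. K. Hanawal. Stochastic multi-armed bandits with control variates. *NeurIPS*, 2021.
- A. Verma, Z. Dai, Y. Shu, and B. K. H. Low. Exploiting correlated auxiliary feedback in parameterized bandits. *NeurIPS*, 2023.
- A. Verma, M. K. Hanawal, and A. Rajkumar. Stochastic multi-armed bandits with limited control variates. arXiv:2603.02100, 2026.
- A. Zhang, L. Brown, and T. Cai. Semi-supervised inference: General theory and estimation of means. *Ann. Statist.*, 2019.

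---

# Appendix

## A Evidence and Regression Risk

For any prior $\Pi$ and any fixed $\beta$, define $\Phi_\beta(t,s)=\mathbb E\log p_s(Y_t)$. Given $\mathbf W$, both $p_s$ and $\psi_s=\varphi_s(\cdot-\mathbf W\beta)$ solve the heat equation. Integration by parts gives
$$\frac d{ds}\int\psi_s\log p_s=\frac12\int\psi_s\|\nabla\log p_s-\nabla\log\psi_s\|^2-\frac12\int\psi_s\|\nabla\log\psi_s\|^2.$$
The two gradients are $(f_s^\Pi-y)/s$ and $(\mathbf W\beta-y)/s$. Integrating in $s$ and averaging over $\mathbf W$ yields
$$\Phi_\beta(v,v)-\Phi_\beta(v+\delta^2,v+\delta^2)=n\kappa_1-\operatorname{risk}(f^\Pi,\beta).\tag{5}$$
This is a case of the mismatched estimation identity of Verdú (2010).

**Proof of Lemma 2.** *Part 1.* Let $m(\Pi)=\inf_f\int\operatorname{risk}(f,\beta)\,d\Pi$, which is attained by $f^\Pi$. We may restrict the infimum to rules with values in the convex hull of $\mathbf WB$. Each such rule has a risk that is bounded and continuous in $\beta$. So $m$ is weakly upper semicontinuous and has a maximizer $\Pi$.

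Fix $\beta$, and let $\Pi_t$ be the mixture of $\Pi$ and the point mass at $\beta$ with weights $1-t$ and $t$. Then
$$m(\Pi)\ge m(\Pi_t)\ge(1-t)m(\Pi)+t\operatorname{risk}(f^{\Pi_t},\beta).$$
As $t\downarrow0$, $f^{\Pi_t}\to f^\Pi$ pointwise. Fatou's lemma gives $\operatorname{risk}(f^\Pi,\beta)\le m(\Pi)$ for every $\beta$. Since $m(\Pi)\le M_n$, we get $m(\Pi)=M_n$, and Part 1 follows.

*Part 2.* Average (5) over $\beta\sim\Pi$ for an arbitrary prior. The left side becomes the difference between the conditional differential entropies of $Y_{v+\delta^2}$ and $Y_v$ given $\mathbf W$. Hence, for an independent standard normal vector $\boldsymbol\xi'$,
$$I_n(v,\delta)=\min_\Pi I(\boldsymbol\xi';\,Y_v+\delta\boldsymbol\xi',\mathbf W).$$
The coordinates of $\boldsymbol\xi'$ are independent. So the information in $n+1$ rows is at least the information in the first $n$ rows plus
$$I\big(\xi'_{n+1};\ \delta\xi'_{n+1}+\beta^\top W_{n+1}+\sqrt v\,\xi_{n+1}\big).$$
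The noise in this channel has variance at most $v+r^2$. For a normal input, normal noise minimizes the information, so this term is at least $\kappa_0$. The bound $I_n\le n\kappa_1$ follows from $M_n\ge0$.

*Part 3.* We can write
$$I_n(v,\delta)=\min_\Pi\frac12\int_v^{v+\delta^2}\Big(\frac ns-\frac{\mathbb E_\Pi\|f_s^\Pi-\mathbf W\beta\|^2}{s^2}\Big)ds.$$
The posterior mean does at least as well as the estimate $Y_s$. Hence the integrand lies in $[0,n/s]$, which gives both claims. ∎

**Proof of Lemma 3.** Put $y=\mathbf X-\mu\mathbf 1$. The rows of $(y,\mathbf W)$ are IID centered normal vectors. So $(Oy,O\mathbf W)$ has the same law for every orthogonal $n\times n$ matrix $O$. The value $p_s(y)$ is unchanged when $y$ and $\mathbf W$ are rotated together.

In computing $\mathbb E\,E_{n,w,\delta}(\mu)$, we may therefore replace $\mathbf 1/\sqrt n$ by an independent uniform unit vector $\theta$. Since $\chi\theta$ is standard normal,
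$$\mathbb E_{\chi,\theta}\,p_w(y+\delta\chi\theta)=p_{w+\delta^2}(y).$$
This proves the first claim.

The second claim is trivial for a constant reward. Otherwise, $\hat\sigma_n^2/(\hat\sigma_n^2+(\bar X_n-\mu)^2)$ has the $\mathrm{Beta}(\frac{n-1}2,\frac12)$ law. This law stochastically dominates $\mathrm{Beta}(\frac{n-1}2,1)$, so its distribution function is at most $x^{(n-1)/2}$. Take $x=(Tn^2)^{-2/(n-1)}$. ∎

## B Regret Analysis of UCB-MR

The following estimate does not depend on the dimension, which is why $q$ can be arbitrary.

**Lemma 5.** *Fix $v>0$ and $r$, and let $F(a,s)=\log p_s(Y_v+a\mathbf 1)$. The following hold uniformly over $q$, $\Sigma$, and all $\beta$ and $\Pi$ confined to $\{b:b^\top\Sigma b\le r^2\}$.*

1. *$\Phi_\beta(t,s)/n$ is Lipschitz in $(\Sigma^{1/2}\beta,t,s)$ when $(t,s)$ ranges over a fixed compact subset of $(0,\infty)^2$.*
2. *On any fixed compact rectangle in $\mathbb R\times(0,\infty)$,*
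$$\sup_{a,s}|F(a,s)-\Phi_\beta(v+a^2,s)|=o_{\mathbb P}(n).$$

*Proof.* After a change of coordinates, $\Sigma$ is the identity. Put
$$\Gamma(y)=\int\|y-\mathbf Wb\|^2\,\Pi(db).$$
The posterior reweights $\Pi$ by a decreasing function of $\|y-\mathbf Wb\|^2$. So the posterior mean of this quantity is at most $\Gamma(y)$, and
$$\|\nabla\log p_s(y)\|^2\le\frac{\Gamma(y)}{s^2},\qquad|\partial_s\log p_s(y)|\le\frac n{2s}+\frac{\Gamma(y)}{2s^2}.\tag{6}$$
The function $\Gamma$ is convex, and $\mathbb E\Gamma(Y_t+a\mathbf 1)\le n(4r^2+t+a^2)$. Differentiating $\Phi$ and applying (6) with the Cauchy–Schwarz inequality proves Part 1. The same bounds show that $F$ has a Lipschitz constant on the rectangle whose expectation is $O(n)$.

Now fix $(a,s)$ and view $F$ as a function of the standard normal array $(\mathbf W,\boldsymbol\xi)$. With $y=Y_v+a\mathbf 1$, its gradient in $\mathbf W$ is the posterior mean of $-(y-\mathbf Wb)(\beta-b)^\top/s$. Its full squared gradient is therefore at most $(4r^2+v)\Gamma(y)/s^2$. The Gaussian Poincaré inequality gives $\operatorname{Var}F(a,s)=O(n)$.

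By rotation invariance,
$$\mathbb EF(a,s)=\mathbb E\log p_s(Y_v+a\sqrt n\,\theta),\qquad\Phi_\beta(v+a^2,s)=\mathbb E\log p_s(Y_v+a\chi\theta).$$
We have $\mathbb E(\chi-\sqrt n)^2\le\mathbb E(\chi^2-n)^2/n=2$. By (6) and the convexity of $\Gamma$, the two expectations differ by $O(\sqrt n)$.

This proves Part 2 at each point. A finite net and the Lipschitz bounds make it uniform on the rectangle. ∎

**Proof of Theorem 1.** *Validity and consistency.* Lemma 3 and Markov's inequality give $\mathbb P\{U_n<\mu\}\le2/(Tn^2)$ for every normal arm. So Lemma 1 applies with $C=2$.

Consider an arm with gap $\Delta>0$ and reward variance at most $\sigma^2$. There is a constant $C_1=C_1(\Delta,\sigma)$ such that, for $n\ge C_1L$, the square root in $U_n^0$ is at most $\Delta/(4\sigma)$. For these $n$,
$$\mathbb P\{\tau>n\}\le\mathbb P\{\bar X_n-\mu\ge\Delta/2\}+\mathbb P\{\hat\sigma_n\ge2\sigma\}\le2e^{-c_1n},\tag{7}$$
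with $c_1=c_1(\Delta,\sigma)>0$. Thus $\mathbb E\tau=O(L)$, and UCB-MR is consistent.

For the rest of the proof, fix a sub-optimal arm and omit its subscript. Evaluate $\kappa_0,\kappa_1$ at $(v,\Delta)$. Fix $\varepsilon\in(0,1)$ and put $\gamma=\varepsilon\kappa_0/(2\kappa_1)$. Recall that $L/\kappa_1\le n^\star\le L/\kappa_0+1$.

*Upper bound.* Let $n=\lceil(1+\varepsilon)n^\star\rceil$. Lemma 2 gives $I_n(v,\Delta)\ge(1+2\gamma)L$. Since $n\asymp L$, there is a constant $A>\Delta$ such that $U_n^0\le\mu+A$ with probability $1-o(1)$.

Fix a small $\eta>0$. Choose a positive dyadic $w$ within $\eta$ of $v$, and a finite $\eta$-net of $[\Delta,A]$ made of positive dyadic numbers. For large $T$, all the resulting pairs $(w,\delta)$ lie in $\mathcal G$.

Given $a\in[\Delta,A]$, take a net point $\delta$ within $\eta$ of $a$. Restrict the expectation in (2) to the event $|\chi/\sqrt n-1|\le\eta$, which eventually has probability at least $1/2$. With constants that do not depend on $\eta$,
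$$\begin{aligned}
\log E_{n,w,\delta}(\mu+a)&\ge\min_{|u|\le C\eta}F(u,w)-F(-a,w+\delta^2)-\log2\\
&\ge\Phi_\beta(w,w)-\Phi_\beta(w+\delta^2,w+\delta^2)-C'\eta n-o_{\mathbb P}(n)\\
&\ge I_n(w,\delta)-C'\eta n-o_{\mathbb P}(n)\\
&\ge I_n(v,\Delta)-C''\eta n-o_{\mathbb P}(n).
\end{aligned}$$
The second line uses Lemma 5. The third uses (5) and Lemma 2(1), and the fourth uses Lemma 2(3). Only a fixed number of priors is involved, so the error is uniform in $a$ and in $\beta\in B$.

Choose $\eta$ so that $C''\eta n\le\gamma L$. The logarithm of the threshold in (3) is $L+O(\log L)$. So, with probability $1-o(1)$, the threshold is strictly exceeded at every $m\in[\mu^\star,\mu+A]$. By continuity it is also exceeded in a neighborhood of $\mu^\star$. Hence $U_n<\mu^\star$ with probability $1-o(1)$. Together with (7), this gives
$$\mathbb E\tau\le n+C_1L\,\mathbb P\{\tau>n\}+O(1)=n+o(L).$$
Apply Lemma 1, sum over the arms, and let $\varepsilon\downarrow0$.

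*Lower bound.* Let $n=\lfloor(1-\varepsilon)n^\star\rfloor-1$. Lemma 2 gives $I_n(v,\Delta)\le(1-2\gamma)L$. By Lemma 2(3), there is a fixed $\delta>\Delta$ with $I_n(v,\delta)\le(1-\gamma)L$.

Draw $\beta$ from the least favorable prior for $(n,v,\delta)$. Keep the other arms fixed and compare two experiments:

- Under $\mathbb P$, the arm has mean $\mu$ and residual variance $v$.
- Under $\mathbb Q$, it has mean $\mu+\delta$ and residual variance $v+\delta^2$.

The law of $\mathbf W$ is the same in both. Under $\mathbb P$, the log likelihood ratio of the first $n$ samples is
$$F(0,v)-F(-\delta,v+\delta^2)=I_n(v,\delta)+o_{\mathbb P}(n).$$
This follows from Lemma 5, identity (5), and the equality in Lemma 2(1).

The event $\{N(T)\le n\}$ is determined by these samples, the other arms' samples, and the policy's own randomness. Therefore
$$\mathbb P\{N(T)\le n\}\le o(1)+T^{1-\gamma/2}\,\mathbb Q\{N(T)\le n\}.$$
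Under $\mathbb Q$, the arm is optimal by the fixed margin $\delta-\Delta$, and all reward variances are bounded. Consistency gives $\mathbb Q\{N(T)\le n\}\le T^{-1+o(1)}$. Hence $\mathbb EN(T)\ge(1-o(1))n$, averaged over the prior.

This bound is uniform in the other arms' coefficients, and the prior does not depend on them. Take the product of these priors over the sub-optimal arms, sum, and let $\varepsilon\downarrow0$. ∎

**Proof of Corollary 1.** By symmetry, the Bayes rule for the uniform prior has constant risk, so this prior is least favorable. Let $G(s)=I(\beta;Y_s\mid\mathbf W)$ under it. Averaging (5) gives $M_n=G(v)-G(v+\Delta^2)$.

The vectors $r\mathbf We_j$ form a random normal codebook for a channel of capacity $\mathsf C(s)=\frac12\log(1+r^2/s)$. For $n\asymp L$ and fixed $s$, we claim that
$$G(s)=\min\{\log q,\ n\mathsf C(s)\}+o(L).$$
The upper bound follows from the entropy and capacity bounds.

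For the lower bound, reveal a random set of $q'=\min\{q,\lfloor e^{n(\mathsf C(s)-\eta)}\rfloor\}$ indices containing the true one. Given $\beta$, this set is independent of the data, so conditioning on it cannot increase $G(s)$. By the random coding theorem for the Gaussian channel (Cover and Thomas, 2006, Ch. 9), the true index can then be decoded with error probability $o(1)$. Fano's inequality gives $G(s)\ge\log q'-o(L)$. Let $\eta\downarrow0$.

Since $\kappa_2=\kappa_0+\mathsf C(v)=\kappa_1+\mathsf C(v+\Delta^2)$, substitution in (1) gives
$$I_n=\operatorname{median}\{n\kappa_0,\ n\kappa_2-cL,\ n\kappa_1\}+o(L).$$
Solving $I_n=L$ gives the three cases. ∎

## C Proofs for General Distributions

### C.1 The Upper Bound in Theorem 2

**Fact 1** (Maurer and Pontil, 2009, Theorem 4). *Let $b\ge2$ IID variables in $[0,1]$ have sample mean $\bar Y$ and unbiased sample variance $\hat V$. With probability at least $1-\alpha$, their mean is at most*
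$$\bar Y+\sqrt{\frac{2\hat V\log(2/\alpha)}b}+\frac{7\log(2/\alpha)}{3(b-1)}.$$

For each $N$, fix a learning rule that attains error $\lambda(N)+1/T$. For every triple $(a,N,b)$ with $b\ge2$, train it on samples $a+1,\dots,a+N$. On the next $b$ samples, form $Y=X-\hat g(W)+\int\hat g\,d\nu$. Once these samples are available, use the confidence bound
$$\bar Y+\sqrt{10\hat VL/b}+24L/(b-1).$$
Given $\hat g$, the variables $Y$ are IID, have the arm's mean, and lie in an interval of length 2. There are at most $T^3$ triples within the horizon. Fact 1 with $\alpha=T^{-4}$ shows that, for every arm law, all the bounds hold with probability at least $1-1/T$.

Now let $P\in\mathcal P$ and let $N$ minimize (4). Put $\lambda=\lambda(N)+1/T$ and $b=\lceil C(\lambda L/\Delta^2+L/\Delta)\rceil$, with $C$ a large constant. With probability at least $1/2$, training gives $\operatorname{Var}(Y)\le\lambda$. In that case, each of the events $\bar Y>\mu+\Delta/3$ and $\hat V>4\lambda$ has probability at most $1/4$, by Chebyshev's and Markov's inequalities. If neither occurs, the confidence bound is below $\mu+\Delta$.

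Disjoint blocks of $N+b$ samples thus succeed independently, each with probability at least $1/4$. So $\mathbb E\tau\le4(N+b)$, and Lemma 1 gives $R^\star\le CS$. ∎

### C.2 Proof of Lemma 4

We have $|h|\le1$, $\mathbb E_{\bar P}[h\mid W]=0$, and $\mathbb E_{\bar P}[Xh]=V$. These give the claims about the marginal and mean of $Q_P$. All members of $\mathcal P$ have the same mean reward and the same law of $W$. Therefore
$$\int h\,dP'=0\quad\text{for every mixture }P'\text{ of members of }\mathcal P.\tag{8}$$

Take densities with respect to counting measure on $\mathcal X$ times $\nu$. Let $p$ and $\tilde p$ be the densities of the two $n$-sample mixtures, and let $\bar p$ be the density of $\bar P$. Write $p(z_A)$ for the marginal of $p$ on the coordinates in $A$. With $\pi_j=\varepsilon(1+h(z_j))\in[0,1/2]$, expanding the product gives
$$\tilde p(z)=\sum_{A\subset[n]}(1-\varepsilon)^{n-|A|}\,p(z_{A^c})\prod_{j\in A}\pi_j\,\bar p(z_j).$$

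Draw $Z\sim p$. Given $Z$, include each $j$ in a random set $A$ independently with probability $\pi_j$. Writing the sum as an expectation over $A$ and applying Jensen's inequality gives
$$\mathrm{KL}(p\|\tilde p)\le\mathbb E\sum_{j\notin A}\log\frac{1-\pi_j}{1-\varepsilon}+\mathbb E\log\frac{p(Z)}{p(Z_{A^c})\prod_{j\in A}\bar p(Z_j)}.\tag{9}$$
Since $\log x\le x-1$, the first term is at most
$$\sum_j\frac{\mathbb E[(1-\pi_j)(\varepsilon-\pi_j)]}{1-\varepsilon}=\frac{n\varepsilon^2V}{1-\varepsilon}\le2n\varepsilon^2V.$$

For the second term, let $D_j=\{k:k<j\}\cup\{k>j:k\notin A\}$. Let $u_j=p(\cdot\mid Z_{D_j})$ be the predictive density under $p$, computed as if $D_j$ were a fixed set. By the chain rule, the second term in (9) equals
$$\sum_j\mathbb E\Big[\mathbb 1\{j\in A\}\log\frac{u_j(Z_j)}{\bar p(Z_j)}\Big].$$

Condition on $Z_{-j}$ and on $A\setminus\{j\}$. This fixes $u_j$. The inclusion of an index $k\ne j$ depends only on $Z_k$ and independent randomness, so $Z_j$ has conditional density $p_j=p(\cdot\mid Z_{-j})$. The conditional value of the $j$-th summand is therefore
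$$\varepsilon\int(1+h)\,p_j\log\frac{u_j}{\bar p}.$$
The densities $u_j$, $p_j$ and $\bar p$ are all mixtures of members of $\mathcal P$. By (8), each remains a probability density after multiplication by $1+h$. Hence
$$\int(1+h)p_j\log\frac{u_j}{\bar p}\le\int(1+h)p_j\log\frac{p_j}{\bar p}=\int(1+h)\Big[p_j\log\frac{p_j}{\bar p}-p_j+\bar p\Big]\le2\,\mathrm{KL}(p_j\|\bar p).$$
The first step is Gibbs' inequality. The last holds because the bracket is nonnegative. Finally, $\mathbb E\,\mathrm{KL}(p_j\|\bar p)=J$ by exchangeability, and summing over $j$ completes the proof. ∎

### C.3 The Lower Bound in Theorem 2

**Lemma 6.** *Take a prior on $\mathcal P$ and a prior on arm laws with mean $\mu+2\Delta$. Suppose $n\le T/2$ and their $n$-sample mixtures $\mathbb P$ and $\mathbb Q$ satisfy $\mathrm{KL}(\mathbb P\|\mathbb Q)\le L/32$. Then $R^\star\ge\Delta(n+1)/2$.*

*Proof.* Fix a safe policy and the other arms, and let $\mathcal E=\{N_1(T)\le n\}$. Under the second prior, every other arm has gap at least $\Delta$. Safety gives $\mathbb Q(\mathcal E)\le2T^{-1/4}/\Delta\le2T^{-1/8}$. The event depends on arm 1 only through its first $n$ samples. Data processing gives
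$$L/32\ge\mathbb P(\mathcal E)\log\frac1{\mathbb Q(\mathcal E)}-\log2.$$
So $\mathbb P(\mathcal E)\le1/2$ for large $T$. ∎

**Fact 2** (the minimax theorem of decision theory; see Strasser, 1985). *Consider a dominated experiment with a compact metric decision space and a bounded loss that is lower semicontinuous in the decision. Its minimax risk over randomized rules equals the supremum of its Bayes risks over finitely supported priors.*

*The case $S<200L$.* Take any $P\in\mathcal P$. Obtain an alternative by replacing the reward with $1$ with probability $\varepsilon=2\Delta/(1-\mu)\le1/2$. The divergence of $n$ samples is at most $-n\log(1-\varepsilon)\le16n\Delta$. Lemma 6 with $n=\lfloor L/(512\Delta)\rfloor$ gives $R^\star\ge L/1024$, which suffices.

*The case $S\ge200L$.* Put
$$\lambda=\frac{\Delta S}{4L},\qquad N=\Big\lceil\frac S{4\Delta}\Big\rceil,\qquad n=\Big\lfloor\frac{c_2\sqrt{SL}}{\Delta\ell}\Big\rfloor,$$
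where $c_2$ is a small constant. Then $50\Delta\le\lambda<1$, $\ell=\log(e/\lambda)$, and $n\le T/2$. By (4),
$$\lambda(N)L/\Delta\ge S-L-\Delta N>S/4,$$
so $\lambda(N)>\lambda$. If $n=0$, Lemma 6 already gives the result. Assume $n\ge1$.

**Step 1: a prior that is hard to learn.** The predictors with values in $[0,1]$ form a compact metrizable set in the weak topology of $L^2(\nu)$. The loss $\mathbb 1\{\operatorname{err}_P(g)>\lambda\}$ is lower semicontinuous there. Since $\lambda<\lambda(N)$, its minimax risk with $N$ samples is at least $1/2$. Fact 2 gives a finitely supported prior under which every such rule has error above $\lambda$ with probability at least $2/5$.

Draw $P$ from this prior and draw an auxiliary IID sequence from $P$. Let $\Pi_k$ be the posterior after its first $k$ terms, and let $\mathbb E_k$ denote conditional expectation given those terms. Let $V_k$ and $J_k$ be the quantities of Lemma 4 for $\Pi_k$. Let $H_k$ be the conditional entropy of $X$ given $W$ under $\int P\,d\Pi_k$.

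For $k\le N$, the posterior mean predictor has error above $\lambda$ with probability at least $2/5$. So, with probability at least $1/4$, its posterior probability of such an error is at least $1/5$. Its posterior expected error is $V_k$. Hence
$$\mathbb P\{V_k\ge\lambda/5\}\ge1/4\qquad(k\le N).\tag{10}$$

**Step 2: a posterior with little dependence between samples.** A fresh $W$ is independent of $P$ and of all other samples. Conditioning reduces entropy, so
$$J_k=H_k-\mathbb E_kH_{k+n-1}\le H_k-\mathbb E_kH_{k+n}.$$
By concavity of the logarithm,
$$\mathbb E_k\log(H_{k+n}+\lambda)\le\log(H_k+\lambda)-\frac{J_k}{H_k+\lambda}.$$
Take expectations and sum over $k=0,n,\dots,n\lfloor N/n\rfloor$. There are more than $N/n$ terms, and $0\le H_k\le\log|\mathcal X|$. So some $k\le N$ satisfies
$$\mathbb E\frac{J_k}{H_k+\lambda}\le\frac nN\log\Big(1+\frac{\log|\mathcal X|}\lambda\Big)\le\frac{C\ell n}N.$$
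By Markov's inequality and (10), there is a realization of $\Pi_k$ for which both
$$V_k\ge\lambda/5\qquad\text{and}\qquad J_k\le8C\ell(H_k+\lambda)\,n/N.$$
Fix this realization. It is a deterministic, finitely supported prior on $\mathcal P$.

Round the posterior mean predictor to the nearest point of $\mathcal X$. Under $\int P\,d\Pi_k$, the result differs from $X$ with probability at most $4V_k/d_{\mathcal X}^2$, where $d_{\mathcal X}$ is the smallest spacing in $\mathcal X$. Fano's inequality gives $H_k\le CV_k\log(e/V_k)$. Since $V_k\ge\lambda/5$, it follows that $H_k+\lambda\le C\ell V_k$. Therefore
$$J_k/V_k\le C\ell^2n/N.$$

**Step 3: raising the mean.** Apply Lemma 4 to $\Pi_k$ with $\varepsilon=2\Delta/V_k\le1/5$. Every $Q_P$ then has mean $\mu+2\Delta$, and the divergence is at most
$$\frac{8n\Delta^2}{V_k}+\frac{4n\Delta J_k}{V_k}\le C\Big(\frac{\Delta nL}S+\frac{(\Delta n)^2\ell^2}S\Big)\le C(c_2+c_2^2)L.$$
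For small $c_2$, this is at most $L/32$. Lemma 6 gives $R^\star\ge c_2\sqrt{SL}/(2\ell)$. ∎

## D Proof of Theorem 3

**Part 1: parities.** Let $W$ be uniform on $\mathbb F_2^k$. Let $X=\langle a,W\rangle\in\{0,1\}$, with $a\ne0$ unknown. With probability at least $1/2$, $k+1$ samples span $\mathbb F_2^k$ and determine $a$. So $\lambda(k+1)=0$ and $S\lesssim\Delta k$.

Take $a$ uniform and $n\le k/2$. The observed vectors are linearly independent except with probability at most $2^{n-k}$. When they are, each reward sequence has conditional probability at most $2^{1-n}$. So the conditional entropy of the rewards is at least $n\log2-2$.

Compare this mixture with an arm whose reward is $\mathrm{Bernoulli}(\frac12+2\Delta)$, independent of $W$. The divergence is at most
$$2-\tfrac n2\log(1-16\Delta^2)\le2+16n\Delta^2.$$
Lemma 6 with $n=\lfloor ck\rfloor$, for a small absolute constant $c$, gives $R^\star\gtrsim\Delta k$. Together with $R^\star\lesssim S$, this proves Part 1.

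**Part 2: antithetic pairs.** Let $W$ be uniform on $[k]\times\{0,1\}$. The family consists of the deterministic binary rewards whose values at $(j,0)$ and $(j,1)$ sum to one for every $j$.

After at most $k/2$ samples, at least half of the pairs are unseen. Under the uniform prior, their rewards at $(j,0)$ are independent fair bits. Any predictor is off by at least $1/2$ for at least one of the two values of each bit. By binomial concentration, $\lambda(\lfloor k/2\rfloor)\ge c$ for an absolute $c>0$. Since $\lambda(\cdot)$ is nonincreasing,
$$S\ge\min\{\Delta k/2,\ cL/\Delta\}\gtrsim\Delta k.$$

Call a pair *complete* once both of its points have been observed. Call it a *violation* if the first rewards seen at the two points are both $1$. When the $m$-th pair is completed, use the confidence bound $\frac12+L/m$ if there has been no violation.

To check validity, take any arm with mean $\frac12+a$ and conditional success probabilities $f(j,b)$. Then
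$$\frac1k\sum_jf(j,0)f(j,1)\ge\frac1k\sum_j\big(f(j,0)+f(j,1)-1\big)=2a.$$
The first $m$ completed pairs form a uniformly random subset of $[k]$, determined by the $W$'s alone. By Maclaurin's inequality, they contain no violation with probability at most $(1-2a)^m$. This is at most $T^{-2}$ when $a>L/m$. A union bound over $m\le T$ verifies the hypothesis of Lemma 1.

An arm in the family has no violations, so its index falls below $\frac12+\Delta$ once $m=\lfloor L/\Delta\rfloor+1$ pairs are complete. Within a block of $n$ samples, $2\le n\le k$, a given pair is completed with probability at least
$$\Big(1-\big(1-\tfrac1{2k}\big)^{\lfloor n/2\rfloor}\Big)^2\ge cn^2/k^2.$$
Multinomial counts are negatively associated (Dubhashi and Ranjan, 1998). So the number of pairs completed within the block has variance at most its mean.

Take $n=\lceil C\sqrt{km}\rceil$ with $C$ large, and then choose $C_0$ large enough that $n\le k$. By Chebyshev's inequality, each block completes $m$ pairs with probability at least $1/2$. Thus $\mathbb E\tau\le2n$ and $R^\star\lesssim\sqrt{\Delta kL}$. When $k\asymp L/\Delta^2$, we have $\ell=O(1)$, and Theorem 2 gives the matching lower bound.

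**Part 3: rewards that check one another.** Let $d=\lceil L/\Delta^2\rceil$, and let $\mathbb F$ be a finite field of characteristic two with at least $4d$ elements. Let $W$ be uniform on $\mathbb F\times\{0,1\}$.

A *message* is a pair $(\phi,z)$, where $\phi$ is a polynomial over $\mathbb F$ of degree at most $d$ and $z:\mathbb F\to\mathbb F$. Its *bit* is the trace of the degree-$d$ coefficient of $\phi$. Encode messages injectively as real numbers, using $[0,\Delta]$ for bit $0$ and $[1-\Delta,1]$ for bit $1$. Let $\mathcal X$ consist of $0$, $1$, all the codes $x$, and their complements $1-x$.

A member of the family is specified by polynomials $(\phi_u)_{u\in\mathbb F}$. Let $x_u$ encode the message $(\phi_u,\ u'\mapsto\phi_{u'}(u))$. The reward is $x_u$ at $(u,0)$ and $1-x_u$ at $(u,1)$, so its mean is $1/2$.

Choose the polynomials independently and uniformly. After $d$ samples, at least three quarters of the values $u$ are unseen. For each unseen $u$, at most $d$ evaluations of $\phi_u$ have been revealed. These leave its degree-$d$ coefficient uniform, independently across unseen $u$. As in Part 2, $\lambda(d)\ge c$, and hence $S\asymp L/\Delta$.

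For an arbitrary arm, decode an observation at $(u,0)$ from $X$, and one at $(u,1)$ from $1-X$. An ordered pair of observations at $u$ and $u'$ *passes* if both decode to messages, say $(\phi,z)$ and $(\phi',z')$, and $\phi(u')=z'(u)$. Members of the family always pass. Check $m=\lceil8L/\Delta\rceil$ disjoint pairs, and use the confidence bound $\frac12+\frac34\Delta$ if all of them pass.

To check validity, suppose the arm's mean exceeds $\frac12+\frac34\Delta$. Draw $u$ uniformly, and draw independent rewards $X_0,X_1$ at $(u,0),(u,1)$. Then $\mathbb E[X_0-(1-X_1)]>\frac32\Delta$. The difference $X_0-(1-X_1)$ is always at most $1$. It is at most $\Delta$ when both observations decode to messages with the same polynomial. So, with probability at least $\Delta/2$, one observation does not decode or the two polynomials differ.

Distinct polynomials agree at no more than $d$ points. On this event, at least one of the two observations therefore fails against an independent third observation with probability at least $1/2$. Averaging over the two observations, a single check fails with probability at least $\Delta/8$. All $m$ checks pass with probability at most $e^{-m\Delta/8}\le1/T$.

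Lemma 1 now gives $R^\star\le2m\Delta+O(1)\lesssim L$. ∎
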